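# Incrementally Stable Online Adaptation of Neural Closed-loop Maps: A Gain–Regret Trade-off Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural controllers with a certified incremental gain react to nearby disturbances with nearby inputs. The certificate no longer applies once the controller is selected online from data. We study how much performance must be given up to retain it with the learning rule inside the loop. We consider known plants and countable controller classes whose closed-loop maps share a Lipschitz constant $\gamma$ in a fading-memory norm. For stable linear plants and convex 1-Lipschitz costs with an added effort penalty $\frac\mu2|u|^2$, we construct a learner with any prescribed incremental $\ell_2$-gain $L$ and asymptotic average regret $O(\gamma^2/(L+\mu L^2))$. The bound does not depend on the number or size of the networks. For $L\ge\gamma\ge2$ its order is optimal, already for two static gains. For nonlinear plants with fading memory and nonconvex Lipschitz costs, a randomized learner with mean-square incremental gain $L$ achieves $O(L^{-1/9})$, again independently of the size of the class. For a fixed finite class, the optimal worst-case order in this setting is $L^{-2/3}$. The update steps are convex programs, but we do not claim that they can be solved efficiently in general.

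## I. Introduction

Controllers are increasingly expected to improve during operation, as objectives and disturbances change. A stability certificate for such a controller should cover the learning rule as well as the policies it selects. Following Zames [1], input–output stability has two parts: signals must remain bounded, and they must depend continuously on the external inputs. The incremental gain measures the second property. It limits how far a perturbation can move the loop from the trajectory it would otherwise follow.

For fixed neural networks, both properties can be obtained by construction. Internal Model Control (IMC) and Youla parametrizations [2], [3] reduce the design to the choice of a stable operator, and Recurrent Equilibrium Networks (RENs) [4] provide such operators with a prescribed incremental gain.

Saccani, Furieri and Ferrari-Trecate [5] showed how to replace these operators online while keeping trajectories in $\ell_p$. Their theorem bounds one trajectory at a time. It does not compare trajectories, and the benefit of adaptation is assessed in simulation. Online control provides the complementary guarantee of vanishing average regret, for linear policies [6], contractive parametrized policies [7] and general policy classes [8]. These regret bounds do not limit the incremental gain of the learner.

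The difficulty in combining the two is that a perturbation also changes what is learned. The $H_\infty$ analysis of adaptive filters [9] keeps the regressors fixed, whereas here they are functions of the disturbance. Trade-offs between optimality and Lipschitz continuity are known for static decisions [10], [11]. For a soft-max over $N$ alternatives, the sensitivity of the weights in total variation grows like $\log N$ [10], so this approach deteriorates as the network class grows. A different incompatibility, between regret and competitive ratio, is proved in [12]. We know of no earlier characterization of the regret attainable under an incremental-gain constraint.

Assuming an exact model and a common fading-memory bound, this work contributes: (i) an update rule for linear plants and convex costs whose gain and asymptotic regret are independent of the size of the controller class; (ii) a randomized rule with the same independence for nonlinear plants and nonconvex costs; and (iii) lower bounds showing that the first trade-off has optimal order, and identifying the optimal nonconvex exponent for finite classes.

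## Notation

Sequences are written $\mathbf w=(w_0,w_1,\dots)$, and $\|\mathbf w\|$ is the $\ell_2$ norm. For vectors, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the sum of absolute values, and $\mathbf 1_j$ is the $j$-th unit vector. Fix weights $\alpha_k>0$ with $\sum_{k\ge0}\alpha_k=1$. The history $h_t=w_{0:t}$ has norm
$$|h_t|_\alpha^2=\sum_{k=0}^t\alpha_k|w_{t-k}|^2,\qquad\text{so that}\qquad\sum_t|h_t|_\alpha^2\le\|\mathbf w\|^2 .$$
When two runs are compared, the second is primed and $\delta$ denotes their difference.

## II. Preliminaries

Consider the known plant
$$x_t=f_{t-1}(x_{t-1},u_{t-1})+w_t,\qquad x_0=w_0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $f_t(0,0)=0$. Write $y_t=(x_t,u_t)$. As in the IMC architecture of [2], [5], the disturbance is reconstructed from the measured state, and a controller is a causal operator $\mathbf w\mapsto\mathbf u$.

**Assumption 1.** There are $\chi_k\ge0$ with $\kappa=\sum_k\chi_k<\infty$ and $\kappa_1=\sum_kk\chi_k<\infty$ such that any two trajectories of (1) satisfy
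$$|\delta y_t|\le\sum_{k=0}^t\chi_k\big(|\delta u_{t-k}|+|\delta w_{t-k}|\big).$$

This covers exponentially stable linear plants and contracting plants that are Lipschitz in the input, possibly after pre-stabilization.

Let $\mathcal M_1,\mathcal M_2,\dots$ be a countable class of controllers, possibly time-varying. A finite class is listed with repetitions. Denote by $\Phi_{j,t}(h_t)$ the value of $y_t$ under $\mathcal M_j$, and by $\Phi^u_{j,t}$ its input component.

**Assumption 2.** For all $j$ and $t$, $\Phi_{j,t}(0)=0$ and $|\Phi_{j,t}(h)-\Phi_{j,t}(h')|\le\gamma|h-h'|_\alpha$.

For example, take recurrent networks that map zero to zero and satisfy
$$W_{t+1}\le\rho W_t+\bar\gamma^2|\delta w_t|^2-|\delta u_t|^2$$
for an incremental storage $W_t\ge0$ with $W_0=0$ and a common $\rho\in(0,1)$. Then $|\delta u_t|^2\le\bar\gamma^2\sum_k\rho^k|\delta w_{t-k}|^2$. By Assumption 1 and Cauchy–Schwarz, Assumption 2 holds with common weights $\alpha$ and $\gamma^2=2\kappa^2(1+\bar\gamma^2/(1-\rho))$, for any number of states and neurons. Both assumptions are stronger than the finite-gain hypotheses of [5].

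A *learner* chooses $u_t$ from $w_{0:t}$, the earlier costs $c_0,\dots,c_{t-1}$ and possibly a random seed. The function $c_t$ is then revealed, and the learner pays $c_t(y_t)$. Costs and disturbances do not depend on the seed.

We call a learner **$L$-stable** if, for each admissible cost sequence, $\mathbf w=0$ gives $\mathbf u=0$ and
$$\mathbb E\|\mathbf u-\mathbf u'\|^2\le L^2\|\mathbf w-\mathbf w'\|^2\qquad\text{for all }\mathbf w,\mathbf w'.\tag{2}$$
The two runs share the costs and the seed, and each learns from its own disturbance. By Assumption 1, the closed loop $\mathbf w\mapsto\mathbf y$ then has gain and incremental gain at most $\kappa(1+L)$, in mean square if the learner is randomized.

Performance is measured by
$$R_T(j)=\sup\frac1T\,\mathbb E\sum_{t<T}\big[c_t(y_t)-c_t(\Phi_{j,t}(h_t))\big],\qquad\mathcal R=\sup_j\limsup_{T\to\infty}R_T(j).$$
The first supremum is over admissible costs and disturbances with $|w_t|\le1$. No amplitude bound is imposed in (2).

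**Problem 1.** Find the smallest $\mathcal R$ that an $L$-stable learner can guarantee, and determine whether it grows with the size of the controller class. $\square$

## III. Incrementally Stable Controller Updates via Perturbed Histories

A natural learner applies a mixture $\sum_jp_j\Phi^u_{j,t}(h_t)$ and adapts the probability vector $p$. A change in $h_t$ then moves the score of each controller in a different way. We instead let the controllers be evaluated on freely perturbed histories, and we charge for both the mean-square and the mean perturbation. The true history then interacts with the decision through a single vector, however many controllers there are.

Let $\mathcal H$ be a finite-dimensional inner-product space and $\mathcal V$ a finite-dimensional normed space. Let $g_1,\dots,g_N:\mathcal H\to\mathcal V$ be 1-Lipschitz. Let $\varphi$ be convex and continuous on a closed convex set containing their ranges. Define
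$$\mathcal K=\overline{\operatorname{conv}}\,\big\{(\mathbf 1_j,\ z,\ |z|_{\mathcal H}^2,\ g_j(z)):\ j\le N,\ z\in\mathcal H\big\}.$$
Given previous weights $p^-$, a context $h\in\mathcal H$ and parameters $\eta,\lambda>0$, an **update step** solves
$$\min_{(p,z,s,v)\in\mathcal K}\ \frac{|p-p^-|^2}{2\eta}+\varphi(v)+\frac\lambda2\big(D+|z-h|_{\mathcal H}^2\big),\tag{3}$$
where $D=s-2\langle z,h\rangle+|h|_{\mathcal H}^2$ is the mean-square perturbation. It returns the new weights $p$ and the output $v$.

The first term of (3) is that of implicit online learning [13]. Quadratically penalized perturbations appear in Lasry–Lions regularization [14], the proximal average [15] and adversarial training [16]. Here they serve to make the update incrementally dissipative.

With $\partial\varphi(v;\cdot)$ denoting the one-sided directional derivative, put
$$B_\varphi(v,v')=-\partial\varphi(v;v'-v)-\partial\varphi(v';v-v')\in[0,\infty].$$
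For $\varphi=\frac\nu2|\cdot|^2$, this equals $\nu|v-v'|^2$.

**Lemma 1 (One update).** *Problem (3) has a minimizer. Minimizers for two values of $(p^-,h)$ satisfy*
$$B_\varphi(v,v')+\frac{|\delta p|^2-|\delta p^-|^2}{2\eta}\le\lambda|\delta h|_{\mathcal H}^2.\tag{4}$$
*Moreover, with $d=|v-\sum_jp_jg_j(h)|_{\mathcal V}$, every probability vector $\bar p$ satisfies*
$$\varphi(v)+\frac\lambda2d^2+\frac{|p-p^-|^2}{2\eta}\le\varphi\Big(\sum_j\bar p_jg_j(h)\Big)+\frac{|p^--\bar p|^2-|p-\bar p|^2}{2\eta}.\tag{5}$$

The proof is in Appendix A. The right side of (4) involves neither $N$ nor $\eta$, which leads to the main results.

**Theorem 1 (Linear plants, convex costs).** *Let Assumptions 1 and 2 hold, with each $f_t$ linear. Fix $\mu\ge0$, and let the admissible costs be $c_t(y)=\ell_t(y)+\frac\mu2|u|^2$ with $\ell_t$ convex and 1-Lipschitz. For every $L>0$ there is a deterministic $L$-stable learner with*
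$$\mathcal R\le\frac{(2+\kappa^2)\,\gamma^2}{L\max\{1,\mu L\}}.$$

**Theorem 2 (Nonlinear plants, nonconvex costs).** *Let Assumptions 1 and 2 hold, let all 1-Lipschitz costs be admissible, and let $L\ge1$.*

*(i) There is a randomized $L$-stable learner with $\mathcal R\le CL^{-1/9}$, where $C$ depends only on $m,\gamma,\kappa,\kappa_1$.*

*(ii) If the class has $N$ members, there is one with $\mathcal R\le C_NL^{-2/3}$, where $C_N$ depends only on $N,\gamma,\kappa,\kappa_1$.*

**Theorem 3 (Lower bounds).** *Consider the scalar plant $x_t=w_t$ and the two controllers $u_t=\pm\frac\gamma2w_t$, with $\gamma\ge2$. They satisfy the assumptions with $\kappa=1$ and $\alpha_k=2^{-k-1}$. Every $L$-stable learner, randomized or not, satisfies the following at every horizon $T$.*

*(i) For the costs of Theorem 1 and $L\ge\gamma$,*
$$\max_jR_T(j)\ge\frac{\gamma^2}{1024\pi^2L\max\{1,\mu L\}}.$$

*(ii) For the costs of Theorem 2, $\gamma=2$ and $L\ge1$, one has $\max_jR_T(j)\ge L^{-2/3}/160$.*

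Theorems 1 and 2 are proved in Appendices B and C, and Theorem 3 in Section V.

**Corollary 1 (All network sizes at once).** *Theorem 1 and Theorem 2(i) remain valid for the class of all time-invariant controllers satisfying Assumption 2 with given $\gamma$ and $\alpha$.*

*Proof.* Such a controller has the form $u_t=M(w_t,\dots,w_0,0,\dots)$, where $M$ is $\gamma$-Lipschitz for $|\cdot|_\alpha$ and $M(0)=0$. Histories with entries in the unit ball form a totally bounded set. By Arzelà–Ascoli, a countable subfamily approximates every $M$ uniformly on this set. By Assumption 1, it also approximates the stage costs uniformly. Apply the theorems to this subfamily. $\blacksquare$

Theorems 1 and 3 solve the convex case of Problem 1 up to a factor depending only on $\kappa$. In the worst case, competing with all admissible networks has the same asymptotic price as competing with two static gains. The size of the class affects only the time needed to approach the bound.

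The price cannot be removed. In the example of Theorem 3, cumulative regret $O(\sqrt T)$ for convex costs forces an incremental gain of order at least $\sqrt T$.

Theorem 1 also gives a robustness margin for the adaptive loop. Suppose that the true plant adds to (1) a strictly causal term $\boldsymbol\Delta(\mathbf y)$ with incremental gain $\gamma_\Delta$. The reconstructed disturbance is then $\mathbf w+\boldsymbol\Delta(\mathbf y)$. With $\Gamma=\kappa(1+L)$, the incremental small-gain theorem [1] bounds the closed-loop incremental gain by $\Gamma/(1-\gamma_\Delta\Gamma)$ whenever $\gamma_\Delta\Gamma<1$.

## IV. Implementation

Both algorithms perform two update steps at each time, each starting from the latest weights.

1. The *acting step* precedes the choice of $u_t$. It uses maps $g_{j,t}$, a loss $\varphi_t$ and a context $H_t$, and returns $(p_t,v_t)$.
2. The *learning step* follows the observation of $c_t$. It uses $\tilde g_{j,t}$, $\tilde\varphi_t$ and $\tilde H_t$, and returns $(\tilde p_t,\tilde v_t)$.

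Charging part of the loss before acting is the device of the Vovk–Azoury–Warmuth forecaster [17, Ch. 11].

Time is divided into consecutive epochs $k=0,1,\dots$ of length $2^k$. Epoch $k$ uses the first $k+1$ controllers and $\eta=2^{-k/2}$, and starts from the weights $\mathbf 1_1$. Histories are never reset.

Minimizing a linearization of (3) over $\mathcal K$ splits into one problem of the form $\min_z\langle a,g_j(z)\rangle+\frac\lambda2|z-z^0|_{\mathcal H}^2$ per controller. These problems can be hard for general networks, and we make no complexity claim.

### A. Algorithm 1: Convex Costs

Set $\nu=\max\{\mu,1/L\}$ and $\lambda=\nu L^2/(2\gamma^2)$. Both contexts equal $h_t$, with norm $\gamma|\cdot|_\alpha$. Take
$$g_{j,t}=\Phi^u_{j,t},\qquad\varphi_t=\tfrac\nu2|\cdot|^2,\qquad\tilde g_{j,t}=\Phi_{j,t},\qquad\tilde\varphi_t=\ell_t,$$
and apply $u_t=v_t$.

### B. Algorithm 2: Nonconvex Costs

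Without convexity, the average of two good inputs may be bad. The acting step therefore outputs a distribution over input sequences, which is sampled causally and continuously.

Fix an integer $b\ge2$ and divide time into blocks of length $b$. Let $\mathbb A=\{\gamma i/b:\ i\in\mathbb Z,\ |i|\le b\}$, and set
$$K=2b+1,\qquad\lambda=2b^3,\qquad\beta=\frac1{mb^2\log K},\qquad\zeta=\frac1{mb^2(K+1)}.$$
To *quantize* a scalar, clip it to $[-\gamma,\gamma]$ and round it randomly to an adjacent point of $\mathbb A$, preserving the mean. The resulting law is $(2b/\gamma)$-Lipschitz in $|\cdot|_1$.

**Acting step.** Let $t$ be the $i$-th time of its block. The context $H_t$ is the tuple of the $i$ histories $h_\tau$ seen so far in the block, with squared norm $4mb^3\sum_\tau|h_\tau|_\alpha^2$. Let $g_{j,t}(H_t)$ be the law on $\mathbb A^{mi}$ obtained by quantizing all coordinates of the vectors $\Phi^u_{j,\tau}(h_\tau)$ independently. This is defined for arbitrary tuples. It is 1-Lipschitz into $|\cdot|_1$, because
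$$|\delta g_{j,t}|_1\le2b\sqrt m\sum_\tau|\delta h_\tau|_\alpha .$$
Take $\varphi_t(v)=\beta\sum_av(a)\log v(a)$, which lies in $[-1/b,0]$.

**Learning step.** Use the context $h_t$ with norm $\gamma|\cdot|_\alpha$, the scalar maps $\tilde g_{j,t}=c_t\circ\Phi_{j,t}$, and $\tilde\varphi_t(v)=v$.

**Continuous sampling.** Given $r\in\mathbb R_{\ge0}^K$ with $|r|_1\le1$, place consecutive intervals of lengths $r_e$ on the circle $\mathbb R/\mathbb Z$, starting at $0$. Let $S_e(r,\omega)$ be the fraction of the arc $[\omega,\omega+\zeta]$ that lies in interval $e$.

Number the scalar inputs of a block chronologically by $l=1,\dots,mb$. If input $l$ is applied at time $t$, let $\pi_l$ be the marginal of $v_t$ on its first $l$ letters, and put $\pi_0=1$. For $a\in\mathbb A^{l-1}$ and $e\in\mathbb A$, define
$$\bar\pi_l(a)=\sum_e\pi_l(a,e),\qquad\Lambda_l(a)=\max\{\pi_{l-1}(a),\bar\pi_l(a)\},\qquad r_l(e|a)=\frac{\pi_l(a,e)}{\Lambda_l(a)},$$
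with $0/0=0$. The seed consists of independent uniform variables $\omega_l$, drawn afresh for each block. Set
$$q_0=1,\qquad q_l(a,e)=q_{l-1}(a)\,S_e\big(r_l(\cdot|a),\omega_l\big).\tag{6}$$
The $l$-th scalar of the provisional input $\hat{\mathbf u}(\mathbf w)$ is $\sum_{a,e}q_l(a,e)\,e$. The learner applies $\mathbf u=\hat{\mathbf u}(\mathbf w)-\hat{\mathbf u}(0)$, where the second term is computed with the same costs and seed.

## V. Examples

The two examples below are analytical, and together they prove Theorem 3. Disturbances are extended by zero after time $T-1$.

### A. Weakly informative disturbances

Put $G=\gamma/2$, $\varrho=1/(16\pi\max\{1,\mu L\})$ and $\theta=G\varrho/(4\pi L)\le\varrho$. Let $\sigma_t$ be uniform signs, and let $\xi_t$ have density $\cos^2(\pi\xi/2)$ on $[-1,1]$, all independent. Consider
$$c_t=\tfrac\mu2u^2-\sigma_tu,\qquad w_t^\pm=\varrho\xi_t\pm\theta\sigma_t .$$
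Both disturbances are bounded by one. On $\mathbf w^\pm$, the controller $u_t=\pm Gw_t$ has expected stage cost at most $\mu G^2\varrho^2-G\theta$. If $\mathbf u^\pm$ are the learner's inputs, adding the two expected regrets gives
$$2\max_jR_T(j)\ge2G\theta-2\mu G^2\varrho^2-\frac1T\sum_{t<T}\mathbb E\,\sigma_t(u_t^++u_t^-).\tag{7}$$

Write $u_t^\pm=\psi_t^\pm(w_t^\pm)$. The functions $\psi_t^\pm$ are determined by the past and the seed, so they are independent of $(\xi_t,\sigma_t)$. Replacing $\sigma_t$ by $-\sigma_t$ in the term containing $u_t^-$ yields
$$\mathbb E\,\sigma_t(u_t^++u_t^-)=\mathbb E\big[\bar\sigma_t\,(\psi_t^+-\psi_t^-)(w_t^+)\big],\qquad\bar\sigma_t=\mathbb E[\sigma_t\mid w_t^+].$$
If $\phi_\pm$ are the densities of $\xi_t\pm\theta/\varrho$, then
$$\mathbb E\bar\sigma_t^2=\int\frac{(\phi_+-\phi_-)^2}{2(\phi_++\phi_-)}\le\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le\Big(\frac{2\theta}\varrho\Big)^2\frac{\pi^2}4 .$$
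The last step uses that the derivative of $\cos(\pi\xi/2)$ has squared $L^2[-1,1]$ norm $\pi^2/4$. Next,
$$(\psi_t^+-\psi_t^-)(w_t^+)=(u_t^+-u_t^-)+\big(\psi_t^-(w_t^-)-\psi_t^-(w_t^+)\big).$$
Each summand has root mean square at most $2L\theta$, averaged over time and randomness. For the first, apply (2) to $\mathbf w^\pm$. For the second, apply (2) to disturbances that differ only at time $t$.

By Cauchy–Schwarz, the average in (7) is at most $4\pi L\theta^2/\varrho=G\theta$. Hence
$$2\max_jR_T(j)\ge G^2\varrho\Big(\frac1{4\pi L}-2\mu\varrho\Big)\ge\frac{G^2\varrho}{8\pi L},$$
which proves part (i). $\blacksquare$

The obstruction persists for a fixed quadratic cost. Add a state $x^\circ_{t+1}=u_t+w^\circ_{t+1}$ with cost $\frac12(x^\circ)^2$, and take $w^\circ_{t+1}=-\sigma_t$. Up to a constant and a one-step delay, this reproduces the costs above with $\mu=1$.

### B. Passing an obstacle

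Let $\psi(u)=\sin\pi u$ for $|u|\le\frac12$ and $\psi(u)=\operatorname{sign}u$ otherwise. Let $\dot\psi$ be its derivative, and let $\operatorname{sat}$ denote clipping to $[-\frac14,\frac14]$. The fixed cost
$$c(x,u)=\tfrac1{32}\big[\dot\psi(u)^2-\operatorname{sat}(x-\tfrac34)\,\psi(u)\big]$$
is 1-Lipschitz. Its first term is an obstacle, and its second term decides which side is preferable.

Take $w_t=\frac34+\theta$ with $|\theta|\le\frac14$. The better of the controllers $u_t=\pm w_t$ pays $-|\theta|/32$. Let $\varepsilon=32\max_jR_T(j)$, let $\langle\cdot\rangle$ denote the expected time average, and put $F(\theta)=\langle\psi(u_t)\rangle$. Then
$$\langle\dot\psi(u_t)^2\rangle+|\theta|-\theta F(\theta)\le\varepsilon.\tag{8}$$
Since $|F|\le1$, we have $\langle\dot\psi(u_t)^2\rangle\le\varepsilon$ for every $\theta$. Taylor's formula and (2) give
$$|F(\theta')-F(\theta)|\le L\sqrt\varepsilon\,|\theta'-\theta|+\tfrac{\pi^2}2L^2|\theta'-\theta|^2 .$$
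Subdividing the interval shows that $F$ is $L\sqrt\varepsilon$-Lipschitz.

For $\theta>0$, (8) also gives $F(\theta)-F(-\theta)\ge2-2\varepsilon/\theta$. Thus $1\le\varepsilon/\theta+L\theta\sqrt\varepsilon$. Choosing $\theta=L^{-2/3}/4$ forces $\varepsilon\ge L^{-2/3}/5$, which proves part (ii). $\blacksquare$

## VI. Conclusions

For known plants and controller classes with a common fading-memory bound, an incremental-gain certificate can be kept during online learning. In the worst case it costs a positive average regret, but this regret has a bound that is independent of network size and vanishes as the permitted gain grows. We determined its order for linear plants with convex costs, and for finite classes with nonconvex costs.

For arbitrary countable classes with nonconvex costs, the optimal exponent lies between $1/9$ and $2/3$ and remains undetermined. Efficient solution of the update step is also open, as is the removal of the common fading-memory profile.

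## Appendix

### A. Proof of Lemma 1 and its consequences

A finite convex combination of the generators of $\mathcal K$ corresponds to a random pair $(J,Z)$ with $J\sim p$ and
$$z=\mathbb EZ,\qquad v=\mathbb Eg_J(Z),\qquad D=\mathbb E|Z-h|_{\mathcal H}^2 .$$
Jensen's inequality and the Lipschitz property give
$$|z-h|_{\mathcal H}^2\le D,\qquad d^2\le D.\tag{9}$$
Both bounds extend to $\mathcal K$ by continuity.

Since $\varphi$ has an affine minorant, the objective is at least $\frac\lambda2D-C(1+\sqrt D)$ for some constant $C$. A bound on $D$ bounds $z$, $s$ and $v$. The sublevel sets are therefore compact, and a minimizer exists.

Apart from $\varphi$, the objective has gradients $(p-p^-)/\eta$ in $p$, $\lambda(z-2h)$ in $z$, and $\lambda/2$ in $s$. The set $\mathcal K$ does not depend on $(p^-,h)$. Hence the directional derivative of each objective, at its minimizer and towards the other minimizer, is nonnegative. Adding the two inequalities cancels the terms in $s$ and gives
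$$B_\varphi(v,v')+\tfrac1\eta\langle\delta p-\delta p^-,\delta p\rangle+\lambda\langle\delta z-2\delta h,\delta z\rangle\le0 .$$
The first inner product is at least $\frac12(|\delta p|^2-|\delta p^-|^2)$. The second is at least $-|\delta h|_{\mathcal H}^2$. This proves (4).

The point $(\bar p,h,|h|_{\mathcal H}^2,\sum_j\bar p_jg_j(h))$ lies in $\mathcal K$ and has zero perturbation penalty. The objective remains convex after subtracting $|p|^2/(2\eta)$, so its value at this point exceeds the minimum by at least $|p-\bar p|^2/(2\eta)$. Together with (9), this proves (5). $\blacksquare$

We now sum these estimates for either algorithm. The maps and losses do not depend on $\mathbf w$, and $\delta p=0$ at the start of each epoch. Thus (4) telescopes to
$$\sum_tB_{\varphi_t}(v_t,v_t')\le\lambda\sum_t\big(|\delta H_t|^2+|\delta\tilde H_t|^2\big),\tag{10}$$
where each context is measured in its own norm.

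Let $d_t,\tilde d_t$ be the deviations $d$ of the two steps. Let $V_T$ be the $|\cdot|_1$ path length of $p_0,\tilde p_0,\dots,p_{T-1},\tilde p_{T-1}$, padding these vectors with zeros. For every $j$ and every fixed $Q>0$,
$$\begin{aligned}&\sum_{t<T}\Big[\varphi_t(v_t)+\tilde\varphi_t(\tilde v_t)+\tfrac\lambda2(d_t^2+\tilde d_t^2)\Big]+QV_T\\&\qquad\le\sum_{t<T}\Big[\varphi_t(g_{j,t}(H_t))+\tilde\varphi_t(\tilde g_{j,t}(\tilde H_t))\Big]+O(\sqrt T\log T).\end{aligned}\tag{11}$$
The remainder depends on $j$, $Q$ and the parameters. It is uniform over admissible costs and $|w_t|\le1$.

To see this, sum (5) with $\bar p=\mathbf 1_j$ over an epoch $k\ge j-1$, or over an initial part of it. The telescoping terms total at most $1/\eta=2^{k/2}$. Each movement satisfies
$$Q|p-p^-|_1\le\frac{|p-p^-|^2}{2\eta}+\frac{Q^2(k+1)\eta}2,$$
and each reset adds at most $2Q$. Epoch $k$ therefore contributes $O((k+1)2^{k/2})$ to the remainder. In the finitely many earlier epochs, use $\bar p=\mathbf 1_1$. The losses of controllers $1$ and $j$ differ there by a uniformly bounded amount, because $|\Phi_{i,t}(h_t)|\le\gamma$ for every $i$.

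### B. Proof of Theorem 1

*Gain.* For Algorithm 1, (10) gives
$$\nu\|\delta\mathbf u\|^2\le2\lambda\gamma^2\|\delta\mathbf w\|^2=\nu L^2\|\delta\mathbf w\|^2 .$$
If $\mathbf w=0$, the acting objective is nonnegative and vanishes at $(p^-,0,0,0)\in\mathcal K$, so $u_t=0$. The learner is $L$-stable.

*Regret.* Fix $t$. By linearity, $\sum_ip_{t,i}\Phi_{i,t}(h_t)$ is the response at time $t$ to $\mathbf w$ and the input $\tau\mapsto\sum_ip_{t,i}\Phi^u_{i,\tau}(h_\tau)$. This input differs from $u_\tau$ by at most $d_\tau+\gamma|p_t-p_\tau|_1$. Assumption 1 yields
$$|y_t-\tilde v_t|\le\sum_{k\le t}\chi_k\big(d_{t-k}+\gamma|p_t-p_{t-k}|_1\big)+\gamma|\tilde p_t-p_t|_1+\tilde d_t .$$
Summing over $t$ and completing squares,
$$\begin{aligned}\sum_{t<T}|y_t-\tilde v_t|&\le\sum_{t<T}(\kappa d_t+\tilde d_t)+\gamma(1+\kappa_1)V_T\\&\le\frac\lambda2\sum_{t<T}(d_t^2+\tilde d_t^2)+\frac{1+\kappa^2}{2\lambda}T+\gamma(1+\kappa_1)V_T .\end{aligned}$$

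We have $c_t(y_t)\le\varphi_t(v_t)+\ell_t(\tilde v_t)+|y_t-\tilde v_t|$. Each summand on the right of (11) is at most $c_t(\Phi_{j,t}(h_t))+(\nu-\mu)\gamma^2/2$. Taking $Q=\gamma(1+\kappa_1)$ gives
$$\limsup_TR_T(j)\le\frac{(1+\kappa^2)\gamma^2}{\nu L^2}+\frac{(\nu-\mu)\gamma^2}2 .$$
Here $\nu L^2=L\max\{1,\mu L\}$. The last term is zero if $\mu L\ge1$ and at most $\gamma^2/(2L)$ otherwise. $\blacksquare$

### C. Proof of Theorem 2

*1) Properties of the sampling map.* Let $\omega$ be uniform. Then $\mathbb ES(r,\omega)=r$. With probability at least $1-(K+1)\zeta$, the arc contains no endpoint of an interval. In that case $S$ is the unit vector of the interval containing $\omega$, or zero if there is no such interval.

Suppose $r$ moves along a Lipschitz path, and denote derivatives by dots. Each of the $K$ moving endpoints has speed at most $|\dot r|_1$. If $X$ of them lie in the arc, then $|\dot S|_1\le2X|\dot r|_1/\zeta$ almost everywhere. Since $\mathbb EX^2\le K\,\mathbb EX=K^2\zeta$,
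$$\mathbb E|\dot S|_1^2\le4K^2\zeta^{-1}|\dot r|_1^2.\tag{12}$$

For Algorithm 2, put $\bar q_l=\mathbb Eq_l$. Independence gives $\bar q_l(a,e)=\bar q_{l-1}(a)r_l(e|a)$. Because $\pi_{l-1}\le\Lambda_l$, induction shows that
$$\bar q_l\le\pi_l.\tag{13}$$
Below, $C$ denotes constants depending only on $m,\gamma,\kappa,\kappa_1$.

*2) Gain of Algorithm 2.* Consider two runs with $\|\delta\mathbf w\|<\infty$. For the entropy loss,
$$B_{\varphi_t}(v,v')=\beta\sum_a(v(a)-v'(a))\log\frac{v(a)}{v'(a)} .$$
This is finite by (10), so $v_t$ and $v_t'$ have equal supports.

Interpolate linearly from $v_t$ to $v_t'$ over $[0,1]$, simultaneously for all $t$, and apply (6) along the path. All resulting quantities are Lipschitz in the interpolation parameter. Let $I_l=\sum\dot\pi_l^2/\pi_l$, summed over the support, with $I_0=0$. By Cauchy–Schwarz, taking a marginal does not increase this expression. Hence, if input $l$ belongs to time $t$,
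$$\int_0^1I_l\le\int_0^1\sum_a\frac{\dot v_t(a)^2}{v_t(a)}=\beta^{-1}B_{\varphi_t}(v_t,v_t').\tag{14}$$

Differentiating $r_l$ where $\Lambda_l(a)>0$ gives
$$|\dot r_l(\cdot|a)|_1\le\frac{2|\dot\pi_l(a,\cdot)|_1+|\dot\pi_{l-1}(a)|}{\Lambda_l(a)} .$$
Using (13) and $|\dot\pi_l(a,\cdot)|_1^2\le\bar\pi_l(a)\sum_e\dot\pi_l(a,e)^2/\pi_l(a,e)$, we obtain
$$\sum_a\bar q_{l-1}(a)|\dot r_l(\cdot|a)|_1^2\le8I_l+2I_{l-1}.\tag{15}$$

From (6),
$$|\dot q_l|_1\le|\dot q_{l-1}|_1+\sum_aq_{l-1}(a)\,|\dot S(r_l(\cdot|a),\omega_l)|_1 .$$
We have $|q_{l-1}|_1\le1$, and $q_{l-1}$ is independent of $\omega_l$. By Jensen's inequality, (12) and (15), the last sum has mean square at most $4K^2\zeta^{-1}(8I_l+2I_{l-1})$. Therefore
$$\mathbb E|\dot q_l|_1^2\le40\,mb\,K^2\zeta^{-1}\sum_{i=1}^{mb}I_i .$$

The derivative of the $l$-th scalar input is at most $\gamma|\dot q_l|_1$ in absolute value. Sum over inputs and blocks, integrate along the path, and use (14) and (10):
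$$\mathbb E\|\delta\mathbf u\|^2\le\frac{40\gamma^2m^3b^2K^2}{\zeta\beta}\,\lambda(4mb^4+\gamma^2)\|\delta\mathbf w\|^2\le Cb^{16}\log b\,\|\delta\mathbf w\|^2 .$$
Subtracting $\hat{\mathbf u}(0)$ leaves increments unchanged and makes zero map to zero. The learner is thus $Cb^9$-stable.

*3) Regret of Algorithm 2.* Taking $\bar p=p^-$ in (5) gives $\frac\lambda2d_t^2\le1/b$, so $d_t\le b^{-2}$. When $\mathbf w=0$, every $g_{j,t}(H_t)$ is the point mass at zero. By (13), $\mathbb E|\hat u_t(0)|\le m\gamma b^{-2}$.

Now let $|w_t|\le1$, so that no clipping occurs. Fix a block with last time $t^*$, and let $V$ be the path length of the weights within it. The identity
$$\pi_l(a,e)-\bar q_l(a,e)=r_l(e|a)\big(\Lambda_l(a)-\bar q_{l-1}(a)\big)$$
implies
$$|\pi_l-\bar q_l|_1\le|\pi_{l-1}-\bar q_{l-1}|_1+|\bar\pi_l-\pi_{l-1}|_1 .$$
The last term vanishes unless inputs $l-1$ and $l$ belong to consecutive times $t-1$ and $t$ of the block. In that case it is at most $d_{t-1}+d_t+|p_t-p_{t-1}|_1$, since $g_{j,t-1}(H_{t-1})$ is a marginal of $g_{j,t}(H_t)$. Thus
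$$|v_{t^*}-\bar q_{mb}|_1\le2/b+V .$$

Build a word $A$ by letting $A_l$ label the interval of $r_l(\cdot|A_{1:l-1})$ that contains $\omega_l$, stopping if there is none. Completed words have the sub-probability law $\bar q_{mb}$. An arc meets an endpoint along this path with probability at most $mb(K+1)\zeta=1/b$. If this does not happen and the word is completed, the provisional inputs equal $A$.

It follows that the law of the provisional inputs is within total variation $C(1/b+V)$ of $\sum_jp_{t^*,j}\,g_{j,t^*}(H_{t^*})$. All inputs are bounded, and quantization changes each scalar by at most $\gamma/b$. We can therefore couple the inputs with an index $J\sim p_{t^*}$ so that, throughout the block,
$$\mathbb E|u_t-\Phi^u_{J,t}(h_t)|\le C(1/b+V).$$

In Assumption 1, inputs preceding the block contribute at most $C\kappa_1$ in total. Also,
$$\mathbb E\,c_t(\Phi_{J,t}(h_t))\le\tilde v_t+\tilde d_t+\gamma V,$$
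because each controller's cost is within $\gamma$ of $c_t(0)$. Summing over blocks,
$$\mathbb E\sum_{t<T}c_t(y_t)\le\sum_{t<T}(\tilde v_t+\tilde d_t)+CbV_T+CT/b+Cb,$$
where the last term accounts for an incomplete block.

Use $\tilde d_t\le\frac\lambda2\tilde d_t^2+\frac1{2\lambda}$, the range $[-1/b,0]$ of $\varphi_t$, and (11) with $Q=Cb$. This gives $\mathcal R\le C/b$.

For large $L$, choose the largest $b$ with $Cb^9\le L$. For the remaining bounded range of $L$, the learner $\mathbf u=0$ has $\mathcal R\le\kappa\gamma$. This proves part (i).

*4) Finite classes.* Fix $\varepsilon\in(0,1)$. In epoch $k$, let $Z_{t,j}$ be the cost accumulated by controller $j$ before time $t$, and set
$$p_{t,j}\propto\exp\big(-Z_{t,j}/(\varepsilon2^k)\big).$$
Use the map $S$ with $K=N$, $\zeta=\varepsilon$ and a single uniform $\omega$. Apply $u_t=\sum_jS_j(p_t,\omega)\,\bar u^j_t$, where $\bar u^j_t$ is the projection of $\Phi^u_{j,t}(h_t)$ onto the ball of radius $\gamma$. Zero is mapped to zero.

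The soft-max is 2-Lipschitz from the maximum norm to $|\cdot|_1$. Cauchy–Schwarz within each epoch then gives $\sum_t|\delta p_t|_1^2\le4\gamma^2\varepsilon^{-2}\|\delta\mathbf w\|^2$. Since $|\delta u_t|\le\gamma|\delta S|_1+\gamma|\delta h_t|_\alpha$, integrating (12) along the segment from $p_t$ to $p_t'$ yields
$$\mathbb E\|\delta\mathbf u\|^2\le C_N\varepsilon^{-3}\|\delta\mathbf w\|^2 .$$

Exponential weights with rate $\eta_0$, for losses in an interval of length $2\gamma$, have regret at most $\log N/\eta_0+\eta_0\tau\gamma^2/2$ after $\tau$ rounds [17, Thm. 2.2]. Summed over epochs, this is at most $2\varepsilon T\log N+O(\log T)$.

Let $J_t\sim p_t$ label the interval containing $\omega$. Then $u_t=\bar u_t^{J_t}$ except with probability at most $(N+1)\varepsilon$, and
$$\Pr(J_t\ne J_{t-1})\le N|p_t-p_{t-1}|_1 .$$
For fixed $\varepsilon$, the weights have path length $O(\log T)$. Assumption 1 therefore gives
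$$\sum_{t<T}\mathbb E|y_t-\Phi_{J_t,t}(h_t)|\le C_N\varepsilon T+O(\log T).$$
Hence $\mathcal R\le C_N\varepsilon$. Choosing $\varepsilon$ of order $L^{-2/3}$, and again using $\mathbf u=0$ for bounded $L$, proves part (ii). $\blacksquare$
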